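# Mean operators, uncertain noise rates and the limits of two-step learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Patrini, Nielsen, Nock and Carioni showed that noisy labels can be replaced by one vector, a kernel mean operator, when the two noise rates are known. We determine how far this assumption can be relaxed. Consider linear classification with margin $\gamma$, target error $\epsilon\in[\gamma,1/4]$, unlimited unlabelled data, and rates known to lie in intervals of length $\rho$. In high dimension, the best kernel with the best learner needs its mean operator to precision
$$
\gamma^{\Theta(A)},\qquad A=\log\left(e+\frac{\min\{1,\rho/\epsilon\}}{\gamma\log^2(1/\gamma)}\right).
$$

The linear mean operator tolerates an uncertainty of order $\epsilon\gamma$. At polynomial precision, kernels improve on this by a factor of order $\log^2(1/\gamma)$ and no more. The lower bound covers every loss and every decoding algorithm. The upper bound uses one fixed kernel and a convex linear-odd loss. Both follow from a tight estimate for polynomials that sign-represent a quadrant up to an additive slack.

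## 1 Introduction

Loss factorization [PNNC16] divides weakly supervised learning into two steps. The first compresses the labels into an estimate of a mean operator. The second fits a model to that estimate and to the unlabelled observations. The guarantees depend on the first step only through the norm of its error.

Under asymmetric label noise, the estimator of [PNNC16] takes the two flip rates as input. The authors remark that the rates could be tuned as hyper-parameters. Ordinary tuning, however, goes back to the individual labels, which the mean operator was meant to replace. We ask whether a richer mean operator can do the tuning as well. The answer is the following.

*A kernel mean operator of polynomial precision can replace the noisy labels if and only if the uncertainty on the rates is $O(\epsilon\gamma\log^2(1/\gamma))$. Beyond this threshold, the exponent of the precision grows like the logarithm of the excess.*

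| Uncertainty $\rho$ | Linear mean operator | Precision needed by the best kernel |
|---|---|---|
| a small multiple of $\epsilon\gamma$ | suffices | $\gamma^{\Theta(1)}$ |
| $\epsilon\gamma\log^2(1/\gamma)$ | fails, even if exact | $\gamma^{\Theta(1)}$ |
| $\epsilon\gamma\log^3(1/\gamma)$ | fails, even if exact | $\gamma^{\Theta(\log\log(1/\gamma))}$ |
| at least $\epsilon\gamma^{0.99}$ | fails, even if exact | $\gamma^{\Theta(\log(1/\gamma))}$ |

*Table 1: Some consequences of Theorems 3 and 4.*

### 1.1 Contribution and related work

Our main result, Theorem 3, gives matching bounds on the exponent of the precision. It holds uniformly in the margin, the target error and the set of possible rates.

The correction for known rates is due to [NDRT13], and [PNNC16] applies it to the mean operator. The mean classifier needs no correction under symmetric noise [RMW15]. Unknown asymmetric rates can be estimated from individual labels [SBH13, RK19]. Mixture proportions can also be estimated from kernel means, under a separability condition on the kernel [RST16]. Our lower bound limits what any fixed kernel can achieve when only a margin is assumed.

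The closest models come from local privacy. When the marginal distribution is unknown, non-adaptive statistical queries need exponential resources to learn margin classifiers [DaF20]. When it is accessible and the labels are clean, the linear mean operator gives a polynomial learner [DF19]. We grant the learner the whole marginal, so the difficulty comes from the noise rates.

The closest techniques concern intersections of two halfspaces. Degree lower bounds are in [MP69, OS10, S13], and upper bounds through rational approximation are in [BRS95, KS08]. Quasi-polynomial lower bounds are known for sign-rank [BMT19] and for correlational queries [DMRT25]. Without a margin, the sign-rank is exponential [BJ26]. These works concern exact sign patterns. They essentially contain the case of zero slack in our Theorem 7, which we do not claim as new. To our knowledge, the dependence on the slack is new, including the $\log^2(1/\gamma)$ threshold and the resulting trade-off for noise rates.

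Section 2 describes the model and Section 3 states the trade-off. Section 4 gives the result on polynomials, and Section 5 applies it to learning. Section 6 discusses the scope. Longer proofs are in the Appendix.

## 2 Learning setting and background

Let $\mathcal X$ be the unit ball of $\mathbb R^d$. Logarithms are natural. Throughout, $0<\gamma\le1/10$ and $L=\log(1/\gamma)$.

Fix $\kappa\in(0,1)$. The learner knows a nonempty compact set $\mathcal P\subseteq[0,(1-\kappa)/2]^2$ of possible rates $p=(p_+,p_-)$. An *instance* $I=(\mathcal M,\theta,p)$ consists of a distribution $\mathcal M$ on $\mathcal X$, a unit vector $\theta$ with $|\langle\theta,x\rangle|\ge\gamma$ almost surely, and rates $p\in\mathcal P$. The clean label is $y=\operatorname{sign}\langle\theta,x\rangle$. The noisy label $\tilde y$ is $y$ flipped with probability $p_y$, so that
$$
\mathbb E[\tilde y\mid x]=\eta_p(y):=(1-p_+-p_-)\,y+(p_--p_+).
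$$
The *error* of a classifier is the probability that it disagrees with the clean label.

A *feature map* is a measurable map $\phi$ from $\mathcal X$ to the unit ball of a Hilbert space of any dimension. Its noisy mean operator is
$$
\mu_\phi(I)=\mathbb E[\tilde y\,\phi(x)].
$$
An average of $m$ examples estimates it with root mean square error at most $1/\sqrt m$.

### 2.1 Background: loss factorization

A loss $l$ is *linear-odd* if $l(z)-l(-z)=2az$ for a constant $a$. Writing $l_e$ for its even part, the factorization of [PNNC16] reads
$$
\mathbb E\,l\big(\tilde y\langle w,\phi(x)\rangle\big)=\mathbb E_{\mathcal M}\,l_e\big(\langle w,\phi(x)\rangle\big)+a\langle w,\mu_\phi(I)\rangle .
$$
The clean risk has the same form, with $\mu_\phi(I)$ replaced by
$$
\mathbb E[y\,\phi(x)]=\frac{\mu_\phi(I)-(p_--p_+)\,\mathbb E_{\mathcal M}\phi(x)}{1-p_+-p_-}.\tag{1}
$$
Hence every linear-odd risk, corrected with any guess of the rates, is a function of $\mathcal M$ and $\mu_\phi(I)$. More generally, any bounded function of $(x,\tilde y)$ is a label-free term plus a multiple of some $\tilde y\phi(x)$. Mean operators therefore cover all bounded averages once $\mathcal M$ is known.

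## 3 Uncertain rates and sufficiency

We allow the second step to be arbitrary.

**Definition 1.** A feature map $\phi$ is *$\epsilon$-sufficient at precision $\tau$* if some learner has the following property. For every instance $I$ and every $\hat\mu$ with $\|\hat\mu-\mu_\phi(I)\|\le\tau$, the learner, given $(\mathcal M,\hat\mu)$, returns a classifier of expected error at most $\epsilon$. We write $\tau^\star$ for the supremum of such $\tau$ over all feature maps.

The learner may be randomized and computationally unbounded, and its classifier need not be linear. The feature map may depend on $d,\gamma,\epsilon$ and $\mathcal P$, but not on the instance.

**Definition 2.** The *width* of $\mathcal P$ is
$$
\rho=\max_{p,p'\in\mathcal P}\ \min\{p'_+-p_+,\ p_--p'_-\}.
$$

Known rates have width $0$. A product of two intervals of length $\rho$ has width $\rho$. For $K\in[0,\infty]$, define
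$$
A(\gamma,K)=\log\left(e+\frac1{\max\{K,1\}\,\gamma L^2}\right).
$$
We have $1\le A(\gamma,K)\le L$. Multiplying $\gamma$ or $K$ by a constant changes $A$ by at most a constant factor. Ratios with denominator $\rho=0$ are read as $\infty$.

**Theorem 3 (Trade-off).** *There are constants $c,C,\gamma_0>0$, depending only on $\kappa$, such that the following holds. Let $\gamma\le\gamma_0$, $\epsilon\in[\gamma,1/4]$ and $d\ge4L^2/\gamma^2$. For every $\mathcal P$ of width $\rho$,*
$$
\gamma^{\,C A(\gamma,\epsilon/\rho)}\ \le\ \tau^\star\ \le\ \gamma^{\,cA(\gamma,\epsilon/\rho)} .
$$
*In particular, as $\gamma\to0$, we have $\tau^\star\ge\gamma^{O(1)}$ if and only if $\rho=O(\epsilon\gamma L^2)$.*

(Proof in Section 5.) To see what kernels gain, we also determine what the linear operator can do.

**Theorem 4.** *Let $\phi(x)=x$ and $d\ge2$. At precision $\tau$, some learner has error at most $(\tau+\rho)/(\kappa\gamma)$. Even at precision $0$, every learner has expected error at least $\rho/(2\rho+10\gamma)$ on some instance.*

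(Proof in A.1.) So the linear operator tolerates a width of order $\epsilon\gamma$, and the possible improvement at polynomial precision is a factor of order $L^2$.

## 4 Polynomial certificates

Take two instances $I=(\mathcal M,\theta,p)$ and $I'=(\mathcal M,\theta',p')$ with the same marginal. Put $s=\langle\theta,x\rangle$ and $t=\langle\theta',x\rangle$. Then $(s,t)$ lies in $\Omega_\gamma=\{(s,t):\gamma\le|s|,|t|\le1\}$, and
$$
\mu_\phi(I)-\mu_\phi(I')=\mathbb E[\Delta(s,t)\,\phi(x)],\qquad \Delta(s,t)=\eta_p(\operatorname{sign}s)-\eta_{p'}(\operatorname{sign}t).\tag{2}
$$
The four values of $\Delta$ satisfy
$$
\Delta_{+-}\in[2\kappa,2],\quad \Delta_{-+}\in[-2,-2\kappa],\quad \Delta_{++}=2(p'_+-p_+),\quad \Delta_{--}=2(p_--p'_-).\tag{3}
$$
To tell the instances apart, we look for a test function with the sign of $\Delta$. If the last two values are positive, this sign singles out one quadrant. If they are also small, the test can afford a large value of the wrong sign where $st>0$.

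**Definition 5.** A *$(\gamma,K)$-certificate* is a real polynomial $g(s,t)$ such that, on $\Omega_\gamma$,
$$
g\ge1\ \text{ if } s>0>t,\qquad g\le-1\ \text{ if } s<0<t,\qquad g\ge-K\ \text{ if } st>0 .
$$
It is *one-sided* if, in addition, $g\ge0$ on the part where $s,t>0$.

**Lemma 6.** *Let $g$ be a one-sided $(\gamma,K)$-certificate with $K<\infty$, and let $p,p'\in\mathcal P$. One of*
$$
s/\gamma,\quad -t/\gamma,\quad g(s,t),\quad g(-t,-s),\quad -g(t,s),\quad -g(-s,-t)
$$
*is a polynomial $G$ with $\Delta G\ge2\kappa\,1\{st<0\}-2\rho K$ on $\Omega_\gamma$.*

*Proof.* All six satisfy $\Delta G\ge2\kappa$ where $st<0$. If $\Delta_{++}\Delta_{--}\le0$, one of the first two has $\Delta G\ge0$ everywhere. Otherwise $\min\{|\Delta_{++}|,|\Delta_{--}|\}\le2\rho$ by Definition 2. If both values are positive, take the third polynomial when $\Delta_{--}\le2\rho$, and the fourth otherwise. If both are negative, take the fifth when $|\Delta_{--}|\le2\rho$, and the sixth otherwise. ∎

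We measure $g=\sum g_{ij}s^it^j$ by the submultiplicative norms $N_R(g)=\sum|g_{ij}|R^{i+j}$. Note that $N_1\le N_2$, and that $|g|\le N_1(g)$ for complex $|s|,|t|\le1$.

**Theorem 7 (Size of certificates).** *Let $\gamma\le1/10$, $K\in[0,\infty]$ and $A=A(\gamma,K)$.*

1. *Every $(\gamma,K)$-certificate has $N_1(g)\ge\gamma^{-A/1000}$.*
2. *Some one-sided $(\gamma,K)$-certificate has $N_2(g)\le\gamma^{-C_0A}$, where $C_0$ is an absolute constant.*

(Proofs in A.2 and A.3.) For the first part, we show that a small certificate, after smoothing, is $O(K)$ along a long piece of a half-axis. It must also change by a constant near the end of that piece. Markov's inequality allows a slope quadratic in the degree there, which explains the factor $L^2$. The second part joins a Chebyshev polynomial near the origin to a rational construction away from it.

## 5 Two-step learning with uncertain rates

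We use the kernel $k(x,x')=1/(2-\langle x,x'\rangle)$, a rescaling of the one in [SSS11]. Its feature map is
$$
\phi(x)=\bigoplus_{j\ge0}2^{-(j+1)/2}x^{\otimes j}.
$$
The loss is $l(z)=\max\{|z|,\gamma\}-z$, a rescaled double hinge [PNS15]. It is convex and linear-odd. The block $j=1$ of the operator is used for training, and the whole operator replaces the validation labels.

> **Algorithm 1: Tuning the rates on a mean operator**
>
> **Input:** $\mathcal M$, $\hat\mu$, $\tau$.
>
> Let $\hat v$ be twice the block $j=1$ of $\hat\mu$.
>
> For each $p'$ in a finite $\tau$-net of $\mathcal P$ in the maximum norm:
>
> 1. Set $v=\big(\hat v-(p'_--p'_+)\mathbb E_{\mathcal M}x\big)/(1-p'_+-p'_-)$, as in (1).
> 2. Let $w$ minimize $\mathbb E_{\mathcal M}\max\{|\langle w,x\rangle|,\gamma\}-\langle w,v\rangle$ over $\|w\|\le1$.
> 3. Give $w$ the score $\mathcal M\{|\langle w,x\rangle|<\gamma/2\}+\big\|\mathbb E_{\mathcal M}[\eta_{p'}(\operatorname{sign}\langle w,x\rangle)\phi(x)]-\hat\mu\big\|$.
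>
> **Output:** $\operatorname{sign}\langle w,\cdot\rangle$ for a $w$ of least score, with $\operatorname{sign}0=1$.

**Theorem 8.** *There is a constant $C$, depending only on $\kappa$, such that for every $d$ and $\epsilon\in(0,1)$, Algorithm 1 has error at most $\epsilon$ at any precision $0<\tau\le\epsilon\,\gamma^{CA(\gamma,\epsilon/\rho)}$.*

(Proof in A.4.) The algorithm solves $O(\tau^{-2})$ convex problems in $\mathbb R^d$. Certificates appear only in its analysis.

### 5.1 No kernel does better

**Theorem 9.** *Let $\gamma\le1/30$, $d\ge4L^2/\gamma^2$ and $\lambda\in(0,1)$. Put*
$$
K=\frac{\lambda}{(1-\lambda)\rho},\qquad \delta=18\,\gamma^{A(\gamma,K)/4000}.
$$
*There is a finite family of pairs of instances $(I_\omega,I'_\omega)$ with the following properties. In each pair, the marginals are equal and the clean labels differ with probability at least $\lambda$. For every feature map $\phi$, with $\omega$ uniform,*
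$$
\mathbb E_\omega\|\mu_\phi(I_\omega)-\mu_\phi(I'_\omega)\|^2\le\delta^2 .
$$

(Proof in A.5.) For any $\phi$, some pair has operators within distance $\delta$. At precision $\delta$, one input is then valid for both instances. The two errors of any classifier sum to at least $\lambda$, so the learner has expected error at least $\lambda/2$ on one of them.

For example, suppose the rates are known to be either $(0.1,0.2)$ or $(0.2,0.1)$, and take $\lambda=1-\gamma^{0.99}$. Even error $1/2-\gamma^{0.99}$ then requires precision $\gamma^{\Omega(\log(1/\gamma))}$.

*Proof of Theorem 3.* The lower bound on $\tau^\star$ follows from Theorem 8, since $\epsilon\ge\gamma$ and $A\ge1$. For the upper bound, apply Theorem 9 with $\lambda=3\epsilon$, so that $K\le12\epsilon/\rho$. The factor $18$ is absorbed by taking $\gamma_0$ small. ∎

## 6 Discussion and conclusion

**Local privacy.** Theorem 9 also gives a lower bound on sample size. Suppose each of $m$ users holds an independent noisy example and sends one message. The message is *$\alpha$-locally private* if changing the example changes the probability of any set of messages by a factor at most $e^\alpha$. The users' randomizers may use public coins but do not depend on the instance. The server knows $\mathcal M$.

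**Corollary 10.** *In the setting of Theorem 3, let $\alpha\le1$. Any such protocol with expected error at most $\epsilon$ on all instances needs $m\ge\alpha^{-2}\gamma^{-\Omega(A(\gamma,\epsilon/\rho))}$ users.*

(Proof in A.6.) Thus the learner of [DF19] has no polynomial extension to unknown asymmetric rates in this model.

**Approximate robustness.** One might hope to skip the correction and rely on [PNNC16, Theorem 10]. That statement bounds the excess noisy risk of the clean minimizer by a multiple of $\|\mathbb E[yx]\|$. It fails for asymmetric rates. Take $x\equiv1$, $y$ uniform, square loss and $|\theta|\le1$. Then $\mathbb E[yx]=0$, but the excess is $(p_--p_+)^2$. None of our results uses that statement.

**Scope of the lower bound.** Definition 1 allows any error of norm $\tau$ in the operator. It therefore covers every guarantee that, like [PNNC16, Theorems 7 and 8], uses the estimate only through the norm of its error. It does not cover a learner that extracts individual labels from an exact empirical average. It also requires the feature map to be fixed before $\mathcal M$ is seen. We do not know whether a kernel learned from unlabelled data can reach polynomial precision for every $\mathcal P$. The constants in the exponents have not been optimized.

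In summary, a fixed mean operator can do some of the tuning of the noise rates. At polynomial precision it extends the tolerated uncertainty from order $\epsilon\gamma$ to order $\epsilon\gamma\log^2(1/\gamma)$, and Theorem 3 gives the price of any further extension.

## References

- [BJ26] M. Bun, M. Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.
- [BMT19] M. Bun, N. Mande, J. Thaler. Sign-rank can increase under intersection. ICALP, 2019.
- [BRS95] R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.*, 1995.
- [DaF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
- [DF19] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. NeurIPS, 2019.
- [DMRT25] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. COLT, 2025.
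- [KS08] A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. *J. Comput. Syst. Sci.*, 2008.
- [MP69] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
- [N64] D. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- [NDRT13] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NIPS, 2013.
- [OS10] R. O'Donnell, R. Servedio. New degree bounds for polynomial threshold functions. *Combinatorica*, 2010.
- [PNNC16] G. Patrini, F. Nielsen, R. Nock, M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. arXiv:1602.02450, 2016.
- [PNS15] M. du Plessis, G. Niu, M. Sugiyama. Convex formulation for learning from positive and unlabeled data. ICML, 2015.
- [RK19] H. Reeve, A. Kabán. Classification with unknown class-conditional label noise on non-compact feature spaces. COLT, 2019.
- [RMW15] B. van Rooyen, A. Menon, R. Williamson. Learning with symmetric label noise: the importance of being unhinged. NIPS, 2015.
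- [RST16] H. Ramaswamy, C. Scott, A. Tewari. Mixture proportion estimation via kernel embeddings of distributions. ICML, 2016.
- [S13] A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 2013.
- [SBH13] C. Scott, G. Blanchard, G. Handy. Classification with asymmetric label noise: consistency and maximal denoising. COLT, 2013.
- [Si58] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- [SSS11] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

# Appendix

## A Proofs

### A.1 Proof of Theorem 4

The learner returns the classifier of any instance $I'$ with marginal $\mathcal M$ whose operator is within $\tau$ of $\hat\mu$. The polynomial $s/\gamma$ is a one-sided $(\gamma,1/\gamma)$-certificate. For it, the test $G$ of Lemma 6 is $s/\gamma$ or $-t/\gamma$. By (2),
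$$
2\kappa\cdot\mathrm{error}-2\rho/\gamma\le\mathbb E[\Delta G]\le2\tau/\gamma ,
$$
which is the first claim.

For the second, assume $\rho>0$ and let $p,p'$ attain the width, so that $\Delta_{++},\Delta_{--}\ge2\rho$. Take $\theta=e_1$, $\theta'=e_2$ and $a=\gamma/(1/2-\gamma)\le5\gamma/2$. Give the points
$$
(-\gamma,\gamma),\qquad(\gamma,1/2),\qquad(-1/2,-\gamma)
$$
masses proportional to $1/|\Delta_{-+}|$, $a/\Delta_{++}$ and $a/\Delta_{--}$. Then $\mathbb E[\Delta x]=0$, so the two operators coincide. The classifiers disagree on the first point, whose mass is at least $\rho/(\rho+5\gamma)$. One of the two expected errors is at least half of this. ∎

### A.2 Proof of Theorem 7, part 1

We use Markov's inequality: a polynomial $f$ of degree at most $n$ satisfies $\sup_U|f'|\le(2n^2/|U|)\sup_U|f|$ on any interval $U$ of length $|U|$. The contour shift in Step 1 is the mechanism behind Stieltjes' example of distinct distributions with log-normal moments. Evaluation at geometrically spaced points, used in Step 3, also appears in [OS10, S13, BMT19].

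We may assume $K\ge1$. Let $W=N_1(g)$ and $H=A/10$. From $2\le g(\gamma,-\gamma)-g(-\gamma,\gamma)\le2\gamma W$ we get $\log W\ge L$. Suppose, for a contradiction, that
$$
\log W\le LH/100 .
$$
Then $100\le H\le L/10$, and in particular $K<\infty$.

**Step 1: smoothing links the two half-lines.** Put $\sigma^2=H/L$ and $D=e^{\pi^2/(2\sigma^2)}$. Let $\psi(u)=Z^{-1}e^{-u^2/(2\sigma^2)}$, where $Z$ makes $\psi$ a probability density on $[-H,H]$. Note that $Z\ge\sigma$. Define
$$
(Tf)(s)=\int_{-H}^Hf(se^u)\,\psi(u)\,du .
$$
We claim that every polynomial $f$ bounded by $W$ on the complex unit disc satisfies
$$
|(Tf)(-s)|\le D\,(T|f|)(s)+1\qquad\text{for real }|s|\le e^{-H}.\tag{4}
$$
Integrate the entire function $f(se^z)\psi(z-\mathrm i\pi)$ around the rectangle with corners $\pm H$ and $\pm H+\mathrm i\pi$. The top side, from left to right, gives $(Tf)(-s)$. The bottom side has modulus at most $D(T|f|)(s)$, because $|\psi(u-\mathrm i\pi)|=D\psi(u)$. On the vertical sides $|se^z|\le1$, so together they contribute at most
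$$
2\pi WDZ^{-1}e^{-H^2/(2\sigma^2)}\le2\pi\sqrt L\,\exp\left(\frac{LH}{100}+\frac{5L}H-\frac{LH}2\right)\le1 .
$$
This proves (4).

**Step 2: the even and odd parts control each other.** Let $g_e$ and $g_o$ be the even and odd parts of $g$ in the variable $t$. Fix $t\in[\gamma,1]$.

For $s\in[\gamma,1]$, we have $g(s,\pm t)\ge-K$, and hence $|g_o|\le K+g_e$. For $s\in[-1,-\gamma]$, we have $g(s,t)\le K$ and $g(s,-t)\ge-K$, and hence $|g_e|\le K-g_o$.

Let $T$ act on the variable $s$. Put $r_0=\gamma e^H$ and fix $r\in[r_0,e^{-H}]$. Averaging the two inequalities gives
$$
(T|g_o|)(r,t)\le K+|Tg_e(r,t)|,\qquad (T|g_e|)(-r,t)\le K+|Tg_o(-r,t)|.\tag{5}
$$
By (4) and $D\ge1$, for both choices of sign,
$$
|Tg_o(\pm r,t)|\le D\big(|Tg_e(r,t)|+K+1\big),\qquad |Tg_e(\pm r,t)|\le D\big(|Tg_o(-r,t)|+K+1\big).
$$
Write $g=\sum_jc_j(s)t^j$ and $b_j=\max_\pm|Tc_j(\pm r)|$. Then $\sum_jb_j\le W$. Isolate the term $j$ in the first inequality if $j$ is odd, and in the second if $j$ is even. This gives
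$$
b_jt^j\le D\Big(\sum_{i\ne j}b_it^i+K+1\Big)\qquad\text{for all }j\ge0,\ t\in[\gamma,1].\tag{6}
$$

**Step 3: a bound along the negative half-axis.** Fix $t_0\in[\gamma,\gamma e^{2H}]$. Put $q=8D$, $J=\lfloor H/40\rfloor$ and $t_j=t_0q^{2j}$ for $0\le j\le J$. Since $t_0\le\gamma^{4/5}$ and $\log q\le6L/H$, all $t_j$ lie in $[\gamma,\sqrt\gamma]$. Consequently
$$
\sum_{i>J}b_it_j^i\le W\gamma^{(J+1)/2}\le We^{-LH/80}\le1 .
$$
Let $\beta_i=b_it_0^iq^{i^2}$, so that
$$
b_it_j^i=\beta_i\,q^{j^2-(i-j)^2}.
$$
Let $\beta=\max_{i\le J}\beta_i$ be attained at $j$. Apply (6) at $t_j$, divide by $q^{j^2}$, and use $\sum_{i\ge1}q^{-i^2}\le2/q$. We obtain
$$
\beta\le D(4\beta/q+K+2)=\beta/2+D(K+2).
$$
Thus $\beta\le6DK$, and
$$
|Tg_o(-r,t_0)|\le\sum_{i=1}^J\beta_iq^{-i^2}+1\le\tfrac32K+1 .
$$
Put $F(s)=Tg_e(s,t_0)$. Since $r$ was arbitrary, the second inequality in (5) yields
$$
|F|\le4K\quad\text{on }[-e^{-H},-r_0].\tag{7}
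$$

**Step 4: extrapolation across the origin.** The coefficients of $F$ satisfy $\sum_i|F_i|e^{-iH}\le W$. Let $\bar F$ be its truncation to degree $n=\lceil2\log W\rceil\le LH$. For $|s|\le e^{-H-1}$,
$$
|F(s)-\bar F(s)|\le We^{-n}\le1/10 .
$$
By (7), $|\bar F|\le5K$ on $U=[-e^{-H-1},-r_0]$. This interval has length at least $e^{-H}/3$. Bound all derivatives of $\bar F$ on $U$ by repeated use of Markov's inequality, and expand at $-r_0$:
$$
|\bar F(r_0)-\bar F(-r_0)|\le5K(e^\xi-1),\qquad \xi=\frac{4n^2r_0}{|U|}\le12H^2L^2\gamma e^{2H}.
$$
By the definition of $A$, we have $K\gamma L^2=1/(e^A-e)\le2e^{-10H}$. So $K\xi\le24H^2e^{-8H}\le1/100$, and $5K(e^\xi-1)\le1/10$. Therefore
$$
|Tg_e(r_0,t_0)-Tg_e(-r_0,t_0)|\le3/10\qquad\text{for all }t_0\in[\gamma,\gamma e^{2H}].\tag{8}
$$

**Step 5: the contradiction.** The polynomial $g^*(s,t)=g(-t,-s)$ is also a $(\gamma,K)$-certificate of norm $W$, so it satisfies (8) too. For $s,t\in[\gamma,1]$,
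$$
\big[g_e(s,t)-g_e(-s,t)\big]+\big[g^*_e(t,s)-g^*_e(-t,s)\big]=g(s,-t)-g(-s,t)\ge2 .
$$
Average over $s=r_0e^u$ and $t=r_0e^{u'}$, with $u,u'$ independent of density $\psi$. Both $s$ and $t$ lie in $[\gamma,\gamma e^{2H}]$. By (8), each bracket has mean at most $3/10$, a contradiction. ∎

### A.3 Proof of Theorem 7, part 2

All implicit constants in this proof are absolute. Let $\chi(s,t)=-1$ if $s<0<t$, and $\chi(s,t)=1$ elsewhere on $\Omega_\gamma$. We first represent this sign away from the origin. The polynomial $P$ below is a variant of Newman's [N64], and clearing denominators follows [BRS95].

**Lemma 11.** *For every $a\in[1,L]$ there is a polynomial $h$ with $\log N_2(h)=O(La)$ such that $\chi h\ge1$ at all points of $\Omega_\gamma$ with $\max\{|s|,|t|\}\ge e^{-a}$.*

*Proof.* Let $J=\lceil a\rceil\le2L$ and $b=\gamma^{1/J}\in[\gamma,e^{-1/2}]$. Define
$$
R(s)=\sum_{j=0}^J\frac{b^js}{s^2+b^{2j}},\qquad Q(s)=\prod_{j=0}^J(s^2+b^{2j})\ge\gamma^{2J+2}.
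$$
The function $R$ is odd. For $s\in[\gamma,1]$, some $j$ has $b^j\le s\le b^{j-1}$, and its term is at least $b/2$. Each term is at most $\min\{s/b^j,b^j/s\}$. Hence
$$
b/2\le R(s)\le2/(1-b)\le6 .
$$

Let $k=\lceil L/J\rceil+3$ and
$$
P(u)=\prod_{i=0}^{J+1}(1+e^iu)^{2k}.
$$
Then $P\ge0$ everywhere, and $P(u)\ge1$ for $u\ge0$. If $e^{-J-1}\le u\le1$, some $i$ has $e^iu\in[1,e]$, and then $|1-e^iu|\le(1+e^iu)/2$. For such $u$,
$$
P(-u)\le4^{-k}P(u)\le(b/64)P(u).
$$

With $u=(s+t)/2$, put
$$
B(s,t)=P(u)R(s)-P(-u)R(t).
$$
If $st<0$, both summands weakly have the sign $\chi$, and $\chi B\ge b/2$. If $st>0$ and $\max\{|s|,|t|\}\ge e^{-a}$, then $|u|\ge e^{-J-1}$, and
$$
B\ge P(|u|)\,(b/2-6b/64)\ge b/4 .
$$
So the polynomial $h=4\gamma^{-4J-5}Q(s)Q(t)B(s,t)$ satisfies $\chi h\ge1$ where required.

Finally, $N_2(Q)$ and $N_2(QR)$ are $e^{O(J)}$. Also $\log N_2(P(\pm u))=O(kJ^2)=O(LJ)$. Hence $\log N_2(h)=O(LJ)$. ∎

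If $K<32$, then $A=\Omega(L)$, and Lemma 11 with $a=L$ gives the certificate. If $K>32/\gamma$, replace $K$ by $32/\gamma$, which at most doubles $A$. So assume $32\le K\le32/\gamma$.

**Near the origin.** Let $r=e^{-A}$ and $n=\lceil6L\rceil$, so that $r\le K\gamma n^2/36$. With $\mathsf T_j$ the Chebyshev polynomials, define
$$
f(s)=\frac K{4n}\sum_{j=1}^n\big(\mathsf T_j(1+2s/r)-1\big).
$$
The Chebyshev recurrence gives $N_2(f)\le K(11/r)^n=e^{O(LA)}$. We claim that
$$
f\ge2\ \text{ on }[\gamma,1],\qquad -K/2\le f\le-2\ \text{ on }[-r,-\gamma].\tag{9}
$$
The first part follows from $\mathsf T_j(1+z)\ge1+j^2z$ for $z\ge0$, which gives $f\ge Kn^2\gamma/(6r)\ge6$.

For the second, write $|s|/r=\sin^2\vartheta$ with $\vartheta\in(0,\pi/2]$. Then $f(s)=-KS/2$, where $S=\frac1n\sum_{j=1}^n\sin^2(j\vartheta)\le1$. If $n\vartheta\le\pi/2$, then $\sin(j\vartheta)\ge2j\vartheta/\pi$, so $S\ge n^2\sin^2\vartheta/8$. Otherwise
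$$
\sum_{j=1}^n\cos(2j\vartheta)\le\frac1{2\sin\vartheta}\le\frac n2,
$$
so $S\ge1/4$. In both cases $|f(s)|\ge(K/16)\min\{1,n^2\gamma/r\}\ge2$. This proves (9).

**Joining the two pieces.** Take $h$ from Lemma 11 with $a=\min\{L,2A+1\}$. Put $V=N_2(f)+1$ and $n'=\lceil\log(VN_2(h))/(2A)\rceil=O(L)$. Define
$$
g(s,t)=f(s)+V\left(\frac{s^2+t^2}{r^2}\right)^{n'}h(s,t).
$$
Then $\log N_2(g)=O(LA)$. Let $(s,t)\in\Omega_\gamma$ and $z=\max\{|s|,|t|\}$. Note that $e^{-a}\le r$.

- If $z\ge r$, then $\chi g\ge V-|f(s)|\ge1$.
- If $e^{-a}\le z<r$, then $f$ meets all the conditions of a one-sided certificate at this point, by (9). The added term has sign $\chi$ and preserves them.
- If $z<e^{-a}$, then $a<L$, so $a=2A+1$ and $(s^2+t^2)/r^2\le e^{-2A}$. The added term has modulus at most $1$, and (9) leaves this much room.

Thus $g$ is a one-sided $(\gamma,K)$-certificate. ∎

### A.4 Proof of Theorem 8

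Let $(\mathcal M,\theta,p)$ be the true instance, and put $\zeta=51\tau/(\kappa\gamma)$.

**Some candidate has score at most $\zeta$.** Take a net point $p'$ within $\tau$ of $p$. Then $|\eta_p-\eta_{p'}|\le2\tau$. Also $\|\hat v-\mathbb E[\tilde yx]\|\le2\tau$. It follows that $\|v-\mathbb E[yx]\|\le4\tau/\kappa$.

The objective in step 2 is therefore within $4\tau/\kappa$ of the clean $l$-risk on the unit ball. That risk vanishes at $\theta$, so it is at most $8\tau/\kappa$ at $w$. Since $l\ge0$, and $l(z)\ge\gamma/2$ for $z<\gamma/2$,
$$
\Pr\{y\langle w,x\rangle<\gamma/2\}\le16\tau/(\kappa\gamma).
$$
This bounds the first term of the score. The second is at most $32\tau/(\kappa\gamma)+2\tau+\tau$. Their sum is at most $\zeta$.

**Every candidate of score at most $\zeta$ is accurate.** Let $(w,p')$ be such a candidate. Put $s=\langle\theta,x\rangle$ and $t=\langle w,x\rangle$. Take $K=\min\{\epsilon\kappa/(2\rho),1/\gamma\}$. Theorem 7 and Lemma 6, at margin $\gamma/2$, give a test $G$ with $N_2(G)\le W:=\gamma^{-C_1A(\gamma,\epsilon/\rho)}$, where $C_1$ depends only on $\kappa$.

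Since $s^it^j=\langle\theta^{\otimes i}\otimes w^{\otimes j},x^{\otimes(i+j)}\rangle$, we can write $G(s,t)=\langle u,\phi(x)\rangle$ with $\|u\|\le\sqrt2W$. The second term of the score gives
$$
\mathbb E[\Delta G]\le\sqrt2W(\tau+\zeta)\le3W\zeta .
$$
The first term says that $|t|<\gamma/2$ has probability at most $\zeta$. On that event $|\Delta G|\le2W$, and elsewhere Lemma 6 applies. Hence
$$
\mathbb E[\Delta G]\ge2\kappa(\mathrm{error}-\zeta)-2\rho K-2W\zeta .
$$
Together these give $\mathrm{error}\le\epsilon/2+4W\zeta/\kappa$. This is at most $\epsilon$ when $\tau\le\epsilon\kappa^2\gamma/(408W)$. ∎

### A.5 Proof of Theorem 9

Let $p,p'$ attain the width, with $p'=p$ if $\rho=0$. Define $\Delta$ by (2). Then $\Delta\ge2\rho$ where $st>0$.

**A planar distribution with small moments.** Let $\mathcal V$ be the set of probability measures $\nu$ on $\Omega_{3\gamma}$ with $\nu\{st<0\}\ge\lambda$. It is convex and weakly compact. The function $\int\Delta g\,d\nu$ is affine and continuous in each of $\nu$ and $g$. For such a function on two convex sets, one of them compact, the order of optimization can be exchanged [Si58]. Thus
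$$
v^\star:=\min_{\nu\in\mathcal V}\ \sup_{i,j\ge0}\Big|\int\Delta\,s^it^j\,d\nu\Big|=\sup_{N_1(g)\le1}\ \min_{\nu\in\mathcal V}\int\Delta g\,d\nu .
$$
Suppose $0<v<v^\star$, and choose $g$ with $N_1(g)\le1$ and inner minimum at least $v$. Let $v_0$ be the minimum of $\Delta g$ over the points of $\Omega_{3\gamma}$ with $st<0$. Testing on point masses shows that $v_0\ge v$.

Now put mass $\lambda$ on a point attaining $v_0$, and mass $1-\lambda$ on any point with $st>0$. This shows that $\Delta g\ge-\lambda v_0/(1-\lambda)$ at the latter point. By (3), $2g/v_0$ is a $(3\gamma,K)$-certificate, and its norm is at most $2/v$. Letting $v\uparrow v^\star$, Theorem 7 gives
$$
v^\star\le2(3\gamma)^{A(3\gamma,K)/1000}\le2\gamma^{A(\gamma,K)/4000}.
$$
The last step uses $\log(1/(3\gamma))\ge2L/3$ and $A(\gamma,K)\le A(3\gamma,K)+\log3\le2.1\,A(3\gamma,K)$.

Fix a minimizing $\nu$ and write $M_{ij}=\int\Delta\,s^it^j\,d\nu$, so that $|M_{ij}|\le v^\star$.

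**Lifting to high dimension.** We use mixtures of product distributions, as in [DaF20]. Let $n=\lceil L^2/\gamma^2\rceil$, and work in the first $2n\le d$ coordinates. For $\omega=(a,a')\in\{\pm1\}^n\times\{\pm1\}^n$, put
$$
\theta=(a,0)/\sqrt n,\qquad\theta'=(0,a')/\sqrt n .
$$
Given $(s,t)$, draw independent signs $z_i,z'_i$ with means $sa_i$ and $ta'_i$, and set $x=(z,z')/\sqrt{2n}$. Call the draw *good* if
$$
\Big|\frac1n\sum_ia_iz_i-s\Big|\le\gamma\quad\text{and}\quad\Big|\frac1n\sum_ia'_iz'_i-t\Big|\le\gamma .
$$
By Hoeffding's inequality, this fails with probability at most $4e^{-L^2/2}$.

Define $\mathcal M_\omega$ by drawing $(s,t)\sim\nu$, and then drawing $x$ given $(s,t)$ conditioned on being good. Since $|s|,|t|\ge3\gamma$, both $\theta$ and $\theta'$ have margin at least $\gamma$. Their labels are $\operatorname{sign}s$ and $\operatorname{sign}t$. So $I_\omega=(\mathcal M_\omega,\theta,p)$ and $I'_\omega=(\mathcal M_\omega,\theta',p')$ are instances whose clean labels differ with probability at least $\lambda$.

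**Comparing the operators.** Expand $\phi$ on the cube as $\phi=\sum_{S,S'}\hat\phi(S,S')z_Sz'_{S'}$, where $z_S=\prod_{i\in S}z_i$. Parseval's identity gives $\sum\|\hat\phi(S,S')\|^2\le1$. Without the conditioning, the right side of (2) would equal
$$
u_\omega=\sum_{S,S'}M_{|S|,|S'|}\,a_Sa'_{S'}\,\hat\phi(S,S').
$$
The characters $a_Sa'_{S'}$ are orthonormal, so $\mathbb E_\omega\|u_\omega\|^2\le(v^\star)^2$. Because $\|\Delta\phi\|\le2$, the conditioning changes this vector by at most $16e^{-L^2/2}$ in norm. Since $A\le L$,
$$
\big(\mathbb E_\omega\|\mu_\phi(I_\omega)-\mu_\phi(I'_\omega)\|^2\big)^{1/2}\le v^\star+16e^{-L^2/2}\le\delta .\qquad∎
$$

### A.6 Proof of Corollary 10

Use the family of Theorem 9 with $\lambda=3\epsilon$. For each pair, let $\mathrm{TV}$ be the total variation distance between the two laws of the public coins and messages. By coupling, the two expected errors sum to at least $\lambda(1-\mathrm{TV})$. Hence $\mathrm{TV}\ge1/3$. By Pinsker's inequality, the Kullback–Leibler divergence is at least $2/9$ for every pair.

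Fix the coins. Let $\pi_i$ be the law of user $i$'s message on one fixed input. On input $(x,\tilde y)$, the message has a density $f_i(\cdot\mid x,\tilde y)\in[e^{-\alpha},e^\alpha]$ with respect to $\pi_i$. Define
$$
\phi_i(x)=\tfrac12\big(f_i(\cdot\mid x,1)-f_i(\cdot\mid x,-1)\big).
$$
As a square-integrable function under $\pi_i$, it has norm at most $\sinh\alpha\le1.2\alpha$.

The two instances share their marginal, so their message densities differ by exactly $\mu_{\phi_i}(I_\omega)-\mu_{\phi_i}(I'_\omega)$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $e^\alpha$ times the squared norm of this difference.

Sum over the users, average over the coins and $\omega$, and apply Theorem 9 to $\phi_i/(1.2\alpha)$. This gives $2/9\le m\,e\,(1.2\alpha)^2\delta^2$. Therefore $m\ge1/(20\alpha^2\delta^2)$, which is the claim. ∎
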